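\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mylem}{Lemma}

\def\bR{{\mathbb{R}}}
\def\bE{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\btheta{{\boldsymbol\theta}}
\def\calR{{\cal R}}
\def\calH{{\cal H}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\dv{\operatorname{div}}

\title{Exact minimax errors under indirect observability\\ for stationary processes and Heston SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the parameters of an \emph{unobservable} process $X_t$ can be estimated from an \emph{observable} process $Y_t$, when one only knows that their root mean square distance on $[0,T]$ is at most $\eps$. Our bounds concern all estimators, and their constants are exact.

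For a general class of mixing stationary processes and $T$ at least of order $\eps^{-2}$, the minimax error is given by a variational formula and is approached by moments based estimators. For shorter times, diffusion coefficients can be estimated at a faster speed than drifts, namely $\eps^{1/2}T^{-1/4}$, and the optimal estimator is a filtered realized volatility. The same statistic is exactly minimax for the integrated volatility of an It\^o process observed with arbitrary noise.

For the Heston volatility SDE, we obtain the exact errors for all three parameters in both regimes.
\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) are often fitted to data which they did not generate. The volatility of an asset is replaced by realized volatilities, and the solution of an averaged equation is replaced by the output of a multiscale system. In such \emph{Indirect Observability} situations, the process $X_t$ parametrized by $\btheta$ is accessible only through an approximation $Y_t$ whose dynamics are unknown. Azencott, Ren and Timofeyev \cite{ART15} proved that if $\|Y_t-X_t\|_4\le\eps$, then sub-sampled moments of $Y_t$, collected over a time $T$ of order $\eps^{-2}$, estimate those of $X_t$ with error $O(\eps)$. In \cite{ART17} they applied this method to the Heston SDEs \cite{Heston}, with the expectation that moments withstand perturbations of the model better than likelihoods do. Sub-sampling, filtering and minimum distance methods have also been studied for multiscale data \cite{PS,AGPSZ,GZ,BKP}. These works analyze particular estimators. They leave open what the best estimator can achieve, and what can be done when $T$ is much smaller than $\eps^{-2}$.

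We answer both questions for the class of all approximations at root mean square distance at most $\eps$ from $X$. When $T\eps^2$ is bounded away from zero, the minimax $L^2$ error for a function $\psi(\btheta)$ is asymptotic to
\begin{equation}\label{formula}
\inf\Big\{\eps\,\|Df\|_2+\frac{S(f)}{\sqrt T}\ :\ \nabla_\btheta\bE_\btheta[f]=\nabla\psi(\btheta)\Big\}.
\end{equation}
Here $f$ ranges over smooth functions of finitely many lagged values of $X$, $S(f)^2$ is the long run variance of $f$, and $Df$ is the derivative of its time integral with respect to the path. Thus no procedure improves on the best moments based estimators. This holds at almost every $\btheta$ for general mixing processes, which need not be Gaussian or Markov, and at every $\btheta$ for the Heston volatility.

When $T\eps^2\to0$, drift and diffusion parameters behave differently. For the Heston parameters $\kappa,\theta,\gamma$, the minimax errors are respectively asymptotic to
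$$
\sqrt{\frac{2\kappa}{T}},\qquad \frac{\gamma\sqrt\theta}{\kappa\sqrt T},\qquad \frac{2^{5/4}\sqrt{\gamma\eps}}{T^{1/4}} .
$$
The first two are the same as under direct observability. The third, which also holds for fixed $T$, is entirely due to the approximation, since an exact path determines $\gamma$. We also show that the empirical mean used in \cite{ART17} is exactly minimax for $\theta$, whatever the relative sizes of $\eps$ and $T^{-1/2}$.

The closest earlier results concern independent data. Balancing bias against variance over shrinking neighborhoods is classical in robust statistics \cite{Rieder}. Chao and Dobriban \cite{CD} computed exact minimax risks under Wasserstein perturbations in location and linear regression models. Their least favorable perturbation moves the data in the direction of the estimation error, and we use a nonlinear form of this idea. The $L^2$ norm of a gradient measures sensitivity to such perturbations \cite{BDOW} and obeys Cram\'er--Rao inequalities \cite{LZ,GJS}. Its trade-off with variance is studied in \cite{JYGS} through the Hellinger--Kantorovich geometry of \cite{LMS}, from which we borrow the splitting of a derivative into a transport part and a reweighting part. For diffusions there are two further obstacles. Laws with distinct diffusion coefficients are mutually singular, so the model has no score, and a perturbation of a path cannot be built separately at each time. Our main tool is a lower bound in finite dimension whose constants do not depend on the dimension, and which does not require local asymptotic normality.

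The setting is described in section \ref{sec:setting}. We analyze moments based estimators in section \ref{sec:upper} and construct least favorable approximations in section \ref{sec:lower}. Formula \eqref{formula} is Theorem \ref{th:general} in section \ref{sec:general}. Theorem \ref{th:IV} in section \ref{sec:filter} gives the exact minimax error for integrated volatility. The Heston parameters are treated by Theorem \ref{th:heston} in section \ref{sec:heston}, and section \ref{sec:conc} concludes.

\section{Indirect Observability and the Heston volatility SDE}\label{sec:setting}

\subsection{Observable approximations and minimax errors}
Let $P_\btheta$, for $\btheta$ in an open set $\Theta\subset\bR^p$, be laws of a continuous stationary process $X_t\in\bR^d$, $t\in\bR$. We write $\|\cdot\|_q$ for $L^q$ norms of random variables, and $\|y\|_T^2=T^{-1}\int_0^T|y_t|^2dt$ for paths. An \emph{$\eps$-approximation} of $X$ is any random element $Y$ of $L^2([0,T],\bR^d)$, defined jointly with $X$, such that
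\begin{equation}\label{approx}
\bE\big[\|Y-X\|_T^2\big]\le\eps^2 .
\end{equation}
The error $Y-X$ may be biased, and may depend on $\btheta$ and on the whole path of $X$.

Let $\psi:\Theta\to\bR$ be $C^1$ with $\nabla\psi\ne0$. For an open ball $U$ with closure in $\Theta$, the \emph{minimax error} is
$$
\calR_\psi(U)=\inf_{\hat\psi}\ \sup_{\btheta\in U}\ \sup_Y\ \|\hat\psi(Y)-\psi(\btheta)\|_2 ,
$$
where $\hat\psi$ ranges over all Borel functions and $Y$ over all $\eps$-approximations of $X\sim P_\btheta$. Limits are taken along a sequence of pairs $(\eps,T)$ with $\eps>0$ and $\eps\to0$. Given $r=r(\eps,T)$, we write
$$
\calR_\psi\simeq r\ \text{ at }\btheta_0\qquad\text{if}\qquad \lim_{U\downarrow\btheta_0}\ \limsup\ \big|\calR_\psi(U)/r-1\big|=0 .
$$
The letter $C$ denotes constants whose value may change.

\subsection{Heston volatilities and realized volatilities}
In the Heston model, the squared volatility verifies
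$$
dV_t=\kappa(\theta-V_t)dt+\gamma\sqrt{V_t}\,dW_t ,
$$
with positive parameters $\btheta=(\kappa,\theta,\gamma)$. We assume that $V$ is stationary and, as in \cite{ART17}, that the Feller condition $\nu=2\kappa\theta/\gamma^2>1$ holds. Errors are measured on the volatility $X_t=\sqrt{V_t}$, which solves
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma dW_t,\qquad b(x)=\frac{4\kappa\theta-\gamma^2}{8x}-\frac{\kappa x}{2},\qquad \sigma=\frac\gamma2 .
\end{equation}
This process is reversible, $b'\le-\kappa/2$, and $\bE[X_0^{-q}]<\infty$ for $q<2\nu$.

For instance, let $Y_t^2$ be the realized volatility computed from $J$ returns in a window of length $w$. The bound $\|Y_t^2-V_t\|_q\le C(J^{-1/q}+w^{1/2})$ of \cite{ART17}, for large even $q$, and the inequality $|Y_t-X_t|\le|Y_t^2-V_t|/X_t$ give \eqref{approx} with $\eps$ of that order. Condition \eqref{approx} also allows for errors due to jumps, microstructure noise or a misspecified price equation.

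\subsection{Moment functions and hypotheses}
Let $\tau_t$ be the time shift, $X_u\circ\tau_t=X_{u+t}$. A \emph{moment function} is a variable $f=\varphi(X_{u_1},\ldots,X_{u_k})$ with $\varphi\in C^1_b$, which means that $\varphi$ and $\nabla\varphi$ are bounded and continuous. Define
$$
Df=\sum_{j=1}^k(\partial_j\varphi)(X_{u_1-u_j},\ldots,X_{u_k-u_j}),\qquad
\langle f,g\rangle_S=\int_\bR\Cov(f\circ\tau_t,g)\,dt,\qquad S(f)^2=\langle f,f\rangle_S .
$$
We make the following hypotheses, locally uniformly in $\btheta$.
\begin{itemize}
\item[(H1)] Each vector $(X_{t_1},\ldots,X_{t_N})$ has a density, with respect to some $\sigma$-finite measure, whose square root is a $C^1$ function of $\btheta$ with values in $L^2$.
\item[(H2)] $\|X_t-X_0\|_2\to0$ as $t\to0$.
\item[(H3)] The maximal correlation between $(X_u)_{u\le0}$ and $(X_u)_{u\ge t}$ is at most $\varrho(t)$, where $\varrho$ is nonincreasing and integrable.
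\item[(H4)] At each $\btheta$, the vectors $\nabla\bE_\btheta[f]$ span $\bR^p$ as $f$ ranges over moment functions.
\item[(H5)] $|\nabla\bE_\btheta[f]|\le C\|Df\|_2$ for all moment functions $f$.
\end{itemize}
By (H1) and (H3), the quantities $\nabla\bE_\btheta[f]$, $\|Df\|_2$ and $S(f)$ are continuous in $\btheta$. Hypothesis (H5) holds whenever $X\sim P_\btheta$ and $X'\sim P_{\btheta'}$ have a jointly stationary coupling with $\|X'_0-X_0\|_2\le C|\btheta'-\btheta|$. Indeed, stationarity then gives
$$
\bE[f(X')-f(X)]=\int_0^1\bE\big[(X_0'-X_0)\cdot Df(X+u(X'-X))\big]du ,
$$
and one lets $\btheta'\to\btheta$.

\begin{mylem}\label{lem:var}
For $T\ge1$, every moment function $F$ with time instants in $[0,T]$ verifies $S(F)^2\le(T+C\sqrt T)\Var F$.
\end{mylem}
\begin{proof}
Set $L=T+\sqrt T$. By (H3), the sum $\sum_{j=0}^{n-1}F\circ\tau_{t+jL}$ has variance at most
$$
n\Big(1+2\sum_{j\ge1}\varrho(j\sqrt T)\Big)\Var F\le n(1+C/\sqrt T)\Var F .
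$$
Integrating over $t\in[0,L]$ gives $\Var\int_0^{nL}F\circ\tau_t\,dt\le nL^2(1+C/\sqrt T)\Var F$. Divide by $nL$ and let $n\to\infty$.
\end{proof}

\section{Moments based observable estimators}\label{sec:upper}

A time shift of $f$ does not change $\bE[f]$, $Df$ or $S(f)$, so we may take its lags in an interval $[0,u]$. The observable empirical moment is
$$
\hat f(Y)=\frac1{T-u}\int_0^{T-u}\varphi(Y_{t+u_1},\ldots,Y_{t+u_k})\,dt .
$$
Since $\varphi$ is Lipschitz, (H3) gives $\|\hat f(Y)-\bE_\btheta[f]\|_2\le C(\eps+T^{-1/2})$. Fix $\btheta_0$. By (H4), there are $p$ moment functions whose expectations form a bi-Lipschitz function of $\btheta$ near $\btheta_0$. A least squares fit of these moments over $\overline U$ yields a preliminary estimator $\tilde\btheta\in\overline U$ with
\begin{equation}\label{prelim}
\|\tilde\btheta-\btheta\|_2\le C(\eps+T^{-1/2}),
\end{equation}
where $C$ does not depend on the small ball $U$.

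Now let $f$ be such that $m(\btheta)=\bE_\btheta[f]$ verifies $\nabla m(\btheta_0)=\nabla\psi(\btheta_0)$. Define $\hat\psi_f$ as the projection of $\hat f(Y)+(\psi-m)(\tilde\btheta)$ on the interval $\psi(\overline U)$.

\begin{mypro}\label{pro:upper}
Let $\eps\to0$ and $T\to\infty$, and fix $\alpha>0$. If $U$ is a small enough ball around $\btheta_0$, then eventually, for all $\btheta\in U$ and all $\eps$-approximations,
$$
\|\hat\psi_f-\psi(\btheta)\|_2\le\eps\|Df\|_2+S(f)T^{-1/2}+\alpha(\eps+T^{-1/2}),
$$
where $\|Df\|_2$ and $S(f)$ are computed at $\btheta_0$.
\end{mypro}
\begin{proof}
Set $e=Y-X$ and $\omega_\beta(x)=\sup_{|z|\le\beta}|\nabla\varphi(x+z)-\nabla\varphi(x)|$. The first order Taylor remainder of $\varphi$ at $x$, for an increment $z$, is at most $\omega_\beta(x)|z|+C|z|^2/\beta$. Hence
$$
|\hat f(Y)-\hat f(X)|\le\frac{T}{T-u}\Big(\|d\|_T+C\|\omega\|_T+\frac C\beta\|e\|_T\Big)\|e\|_T .
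$$
Here $\omega_t=\omega_\beta(X_{t+u_1},\ldots,X_{t+u_k})$, and $d_t$ is bounded and equal to $Df\circ\tau_t$ for $u\le t\le T-u$.

Choose $\beta$ so that $\bE[\omega_0^2]$ is small at $\btheta_0$, and therefore near $\btheta_0$. Apply the Chebyshev inequality to $\|d\|_T^2$ and $\|\omega\|_T^2$, using (H3), and the Markov inequality to $\|e\|_T^2$. Outside an event of probability at most $C_\alpha(\eps^2+1/T)$, we get
$$
|\hat f(Y)-\hat f(X)|\le(\|Df\|_2+\alpha/4)\,\|e\|_T .
$$
On the exceptional event, the error of $\hat\psi_f$ is at most $C\operatorname{diam}U$. This event thus contributes at most $C\,C_\alpha^{1/2}(\operatorname{diam}U)(\eps+T^{-1/2})$ to the $L^2$ error.

Next, $T\Var\hat f(X)\to S(f)^2$ locally uniformly in $\btheta$. Finally, by \eqref{prelim}, the error in $(\psi-m)(\tilde\btheta)$ is at most $C\sup_U|\nabla(\psi-m)|\,(\eps+T^{-1/2})$. Since $C_\alpha$ does not depend on $U$, it remains to shrink $U$.
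\end{proof}

\section{Least favorable approximations}\label{sec:lower}

\subsection{A lower bound in finite dimension}
Let $\mu_s$, $s\in I=[-K,K]$, be laws on a Euclidean space $(E,\|\cdot\|)$ which are smooth in $s$ in the sense of (H1). A \emph{splitting} at $s$ consists of $\xi\sim\mu_s$ and square integrable random variables $v\in E$ and $G\in\bR$, on one probability space, such that
\begin{equation}\label{split}
\frac{d}{ds}\int\varphi\,d\mu_s=\bE\big[\langle v,\nabla\varphi(\xi)\rangle+G\varphi(\xi)\big]\qquad\text{for all }\varphi\in C_b^1 .
\end{equation}
We call it \emph{$\eta$-admissible} if
\begin{equation}\label{adm}
\bE(\|v\|-1)_+\le\eta,\qquad \bE[G^2]\le1+\eta,\qquad \bE(|G|-M)_+\le e^{-M^2/2}+\eta\ \text{ for all }M\ge0 .
\end{equation}
These conditions are convex in $(v,G)$. A centered Gaussian $G$ with variance at most $1$ verifies the last two with $\eta=0$. The idea is that the velocity $v$ can be hidden in the approximation error, so that only $G$ carries information on $s$.

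\begin{mypro}\label{pro:core}
For $0<c<1$ and $C_0>0$, there are $K$ and $\eta>0$, depending only on $c$ and $C_0$, with the following property. Assume that the points of $I$ having an $\eta$-admissible splitting form a set of outer measure at least $2K-\eta$, and that all other points have a splitting with $G=0$ and $\bE\|v\|\le C_0$. Then for each Borel function $\hat s:E\to\bR$, there are $s\in I$ and random vectors $\xi\sim\mu_s$ and $\xi^*$ such that
$$
\bE\|\xi^*-\xi\|^2\le\Big(\frac{1+c}2\Big)^2\qquad\text{and}\qquad\bE\big[(\hat s(\xi^*)-s)^2\big]\ge c^2 .
$$
\end{mypro}
\begin{proof}
We may assume that $\hat s$ has values in $I$. Choose $c<c_1<c_2$ and $\beta>0$ with $c_2+2\beta\le(1+c)/2$, and $K$ with $c_1^2(1+\pi^2/K^2)<1$. A large $M$ and a small $\eta<1/2$, depending only on $c$ and $C_0$, will be specified at the end.

\emph{Step 1: a smooth velocity field.} Let $\xi'$ be the sum of $\xi$ and an independent centered isotropic Gaussian vector, with density $k$ and mean square norm $\beta^2$. The density $p_s(x)=\bE[k(x-\xi)]$ of $\xi'$ is positive and $C^1$ in $(s,x)$. Write $\bE_s$ for integrals against $p_s$. For a smooth compactly supported vector field $w$, set
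$$
g_u=\frac{\partial_up_u+\dv(wp_u)}{p_u}.
$$
The function $g_u\sqrt{p_u}$ is continuous in $u$ with values in $L^2(dx)$. For the divergence term this is clear. For the other term, let $\ell_u$ be the score of $\mu_u$. Then $(\partial_up_u)^2/p_u\le\int\ell_u^2(y)k(\cdot-y)\mu_u(dy)$, and this bound is continuous in $L^1(dx)$ by (H1), so that generalized dominated convergence applies. The three quantities
\begin{equation}\label{three}
\bE_u(\|w\|-1)_+,\qquad\bE_u[g_u^2],\qquad\bE_u(|g_u|-M)_+
\end{equation}
are therefore continuous in $u$.

Given a splitting at $s$, let $\bar v(x)$ and $\bar G(x)$ be the conditional expectations of $v$ and $G$ given $\xi'=x$. They are smooth, and \eqref{split} with $\varphi=k(x-\cdot)$ reads $\partial_sp_s+\dv(\bar vp_s)=\bar Gp_s$. Take $w=\chi\bar v$, where $\chi$ is a smooth cutoff. Then
$$
g_s=\chi\bar G+(1-\chi)\,\partial_s\log p_s+\langle\nabla\chi,\bar v\rangle .
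$$
Hence $(w,g_s)\to(\bar v,\bar G)$ in $L^2(p_s)$ when $\chi\uparrow1$ and $\sup\|\nabla\chi\|\to0$. If the splitting is admissible, the Jensen inequality provides a field $w$ for which the quantities \eqref{three} are respectively smaller than $2\eta$, $1+2\eta$ and $e^{-M^2/2}+2\eta$, for all $u$ in an interval around $s$. At the other points $s$, the same holds with $C_0+1$ as the first bound.

Finitely many intervals of the first kind cover a set of measure at least $2K-2\eta$. Complete them to a finite cover of $I$. We obtain fields $w_u$, piecewise constant in $u$, such that for all $u\in I$,
\begin{equation}\label{fields}
\bE_u[g_u^2]\le1+2\eta,\qquad \bE_u(|g_u|-M)_+\le e^{-M^2/2}+2\eta,\qquad \int_I\bE_u(\|w_u\|-1)_+\,du\le C_1\eta ,
\end{equation}
with $C_1=4K+2C_0+2$.

\emph{Step 2: removing the transport.} Let $\Phi_u$ be the flow of $w_u$, with $\Phi_0$ the identity. When the parameter is $s$, the vector $Z=\Phi_s^{-1}(\xi')$ has density $q_s(z)=p_s(\Phi_sz)\det\nabla\Phi_s(z)$, and
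\begin{equation}\label{score}
\partial_sq_s(z)=g_s(\Phi_sz)\,q_s(z).
\end{equation}
So the Fisher information of $Z$ is at most $1+2\eta$.

Suppose that one observes $Z$ and an independent variable $N$ with law ${\cal N}(s,t^2)$. Let $m(t)$ be the minimax mean square error over $s\in I$ in this experiment. The van Trees inequality \cite{GL} bounds the Bayes risk from below by the inverse of the sum of the mean Fisher information and the information of the prior. With the prior $K^{-1}\cos^2(\pi s/2K)$ it gives the first of the inequalities
$$
(1+2\eta+t^{-2}+\pi^2/K^2)^{-1}\le m(t)\le t^2 .
$$
The function $m$ is continuous, because the loss is bounded and the law of $N$ is continuous in $t$ in total variation, uniformly in $s$. For small $\eta$ we can thus select $t$ with $m(t)=c_1^2$. Let $\tilde s=\tilde s(Z,N)\in I$ be an estimator with mean square error at most $c_2^2$ at every $s$, and set
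$$
\xi^\circ=\Phi_{\tilde s}(Z).
$$
This is a function of $(Z,N)$ alone. Hence there is a point $s\in I$, which we now fix, such that
\begin{equation}\label{hard}
\bE\big[(\hat s(\xi^\circ)-s)^2\big]\ge(c^2+c_1^2)/2 .
\end{equation}

\emph{Step 3: the cost of the perturbation.} Let $\Omega_0$ be the event $\int_I(\|w_u(\Phi_uZ)\|-1)_+du\le\beta$. On $\Omega_0$ we have $\|\xi^\circ-\xi'\|\le|\tilde s-s|+\beta$. Set $\xi^*=\xi^\circ$ on $\Omega_0$ and $\xi^*=\xi'$ elsewhere. Then $\bE\|\xi^*-\xi\|^2\le(c_2+2\beta)^2$. In view of \eqref{hard}, it remains to ensure that $4K^2P(\Omega_0^c)\le(c_1^2-c^2)/2$.

Let $L_u=q_u(Z)/q_s(Z)$ and $h_u=(|g_u(\Phi_uZ)|-M)_+L_u$. By \eqref{score}, $|\partial_uL_u|\le ML_u+h_u$. Since $L_s=1$, this implies
$$
\inf_{u\in I}L_u\ge2l-\int_Ih_u\,du,\qquad\text{where } l=e^{-2KM}/2 .
$$
Multiplication by $L_u$ changes the law of $\Phi_uZ$ into $p_u$, so $\bE[h_u]=\bE_u(|g_u|-M)_+$. If $\inf_uL_u<l$, then $\int_Ih_udu>l$. If $\inf_uL_u\ge l$ and $\Omega_0$ fails, then $\int_I(\|w_u(\Phi_uZ)\|-1)_+L_udu>l\beta$. By the Markov inequality and \eqref{fields},
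$$
P(\Omega_0^c)\le\frac{2K}{l}\big(e^{-M^2/2}+2\eta\big)+\frac{C_1\eta}{l\beta}.
$$
This is as small as required if we choose first $M$ large and then $\eta$ small.
\end{proof}

\subsection{Reduction of paths to a finite grid}\label{sec:grid}
Let $\btheta(s)$, $s\in I$, be a $C^1$ curve in $U$. Set $t_i=iT/N$ for $0\le i<N$. Let $\mu_s$ be the law of $\xi=(X_{t_i})$ under $P_{\btheta(s)}$, and use the norm
\begin{equation}\label{gridnorm}
\|x\|^2=\frac1{N\eps^2}\sum_i|x_i|^2 .
\end{equation}
By (H2), we can take $N=N(\eps,T)\ge T$ so large that $\|X_t-X_0\|_2=o(\eps)$, uniformly for $0\le t\le T/N$ and $\btheta\in U$. For $\xi^*$ as in Proposition \ref{pro:core}, the step function with values $\xi_i^*$ is then eventually an $\eps$-approximation of $X$.

Suppose that $\frac d{ds}\psi(\btheta(s))\ge r>0$ on $I$. By projection and inversion, any estimator of $\psi$ yields an estimator of $s$ whose error is at most $1/r$ times as large. So when the laws $\mu_s$ verify the assumptions of Proposition \ref{pro:core}, we have
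\begin{equation}\label{reduction}
\calR_\psi(U)\ge c\,r .
\end{equation}

\section{Exact minimax errors for long observation times}\label{sec:general}

For $a\ge0$ and $z\in\bR^p$, define
$$
|z|_{\btheta,a}=\inf\{\|Df\|_2+aS(f):\ \nabla\bE_\btheta[f]=z\},\qquad A_a(\btheta)=|\nabla\psi(\btheta)|_{\btheta,a}.
$$
By (H4) and (H5), $|\cdot|_{\btheta,a}$ is a norm. The function $a\mapsto A_a(\btheta)$ is positive, nondecreasing, concave and upper semicontinuous, hence continuous on $[0,\infty)$. The quantity \eqref{formula} equals $\eps A_{1/(\eps\sqrt T)}(\btheta)$.

Call $\btheta_0$ \emph{typical} if the set $\{\btheta\in U:A_a(\btheta)>\alpha\}$ is not Lebesgue negligible, for every $a\ge0$, every $\alpha<A_a(\btheta_0)$ and every ball $U\ni\btheta_0$.

\begin{mytho}\label{th:general}
Assume (H1)--(H5). Almost every $\btheta_0\in\Theta$ is typical. If $\btheta_0$ is typical, $\eps\to0$ and $\liminf T\eps^2>0$, then at $\btheta_0$,
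$$
\calR_\psi\simeq\inf\Big\{\eps\|Df\|_2+\frac{S(f)}{\sqrt T}\ :\ \nabla\bE_{\btheta_0}[f]=\nabla\psi(\btheta_0)\Big\}.
$$
This error is approached by the moments based estimators $\hat\psi_f$.
\end{mytho}
\begin{proof}
Consider the sets $\{\btheta\in U:A_a(\btheta)>\alpha\}$ with $a$, $\alpha$ and the center and radius of $U$ rational. Remove from $\Theta$ those which are negligible. The remaining points are typical, since $A_a$ is continuous and nondecreasing in $a$.

The number $1/(\eps\sqrt T)$ stays in a compact interval, on which finitely many functions $f$ realize $A_a(\btheta_0)$ to any given accuracy. The upper bound thus follows from Proposition \ref{pro:upper}.

For the lower bound, fix $U$ and pass to a subsequence along which $1/(\eps\sqrt T)\to a\in[0,\infty)$. It is enough to show that $\liminf\calR_\psi(U)/\eps\ge\alpha$ for each $0<\alpha<A_a(\btheta_0)$.

\emph{Step 1: a least favorable line.} The unit ball of the norm dual to $|\cdot|_{\btheta,a}$ is
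$$
\calH_\btheta=\{h\in\bR^p:\ |h\cdot\nabla\bE_\btheta[f]|\le\|Df\|_2+aS(f)\ \text{ for all }f\}.
$$
If $A_a(\btheta)>\alpha$, it contains a rational vector $h$ with $h\cdot\nabla\psi(\btheta)>\alpha$. For fixed $h$, the set $\{\btheta:h\in\calH_\btheta\}$ is closed. Since $\btheta_0$ is typical, there are a vector $h$ and a compact subset of $U$ of positive measure on which $h\in\calH_\btheta$ and $h\cdot\nabla\psi>\alpha$. By the Fubini theorem, some line parallel to $h$ meets this subset in a set $B$ of positive length.

\emph{Step 2: splittings on this line.} Fix $\btheta\in B$. Let $H$ be the Hilbert completion of the moment functions for the seminorm $S$. Embed these functions in $L^2(P_\btheta)\oplus H$ by $f\mapsto(Df,f)$. The Hahn--Banach theorem provides $v_0\in L^2(P_\btheta)$, with values in $\bR^d$, and $g\in H$ such that
$$
h\cdot\nabla\bE_\btheta[f]=\bE[v_0\cdot Df]+\langle g,f\rangle_S,\qquad\|v_0\|_2\le1,\qquad S(g)\le a .
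$$
Apply this to $F=\varphi(\xi)$, with the grid of section \ref{sec:grid}. By stationarity,
$$
\bE[v_0\cdot DF]=\sum_i\bE\big[(v_0\circ\tau_{t_i})\cdot\partial_i\varphi(\xi)\big].
$$
By Lemma \ref{lem:var}, there is a square integrable function $G$ of $\xi$ such that $\eps\langle g,F\rangle_S=\bE[GF]$ for all such $F$. With $v=(\eps\,v_0\circ\tau_{t_i})_i$, the pair $(v,G)$ is a splitting of the derivative in the direction $\eps h$. We claim that, for each $\eta>0$, it is eventually $\eta$-admissible.

For the norm \eqref{gridnorm}, $\|v\|^2=N^{-1}\sum_i|v_0|^2\circ\tau_{t_i}$. This converges in $L^1$ to $\bE|v_0|^2\le1$, as one sees from (H3) after approximating $|v_0|^2$ in $L^1$ by a moment function. If $a=0$, then $G=0$ and the claim follows.

If $a>0$, Lemma \ref{lem:var} gives $\|G\|_2\le a\eps\sqrt T(1+o(1))\to1$. Take a centered moment function $g'$ close to $g$ in $H$, with $S(g')\le a$, and let $G'=\eps\int_0^Tg'\circ\tau_t\,dt$. By (H3),
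$$
\big|\eps\langle g',F\rangle_S-\bE[G'F]\big|=\eps\,\Big|\int_{t\notin[0,T]}\Cov(g'\circ\tau_t,F)\,dt\Big|\le C(g')\,\eps\|F\|_2 .
$$
Together with Lemma \ref{lem:var}, this yields $\|G-\bE[G'|\xi]\|_2\le S(g-g')/a+o(1)$. The central limit theorem holds for bounded stationary sequences with summable strong mixing coefficients \cite[Theorem 18.5.4]{IL}. Hence $G'$ converges in law to ${\cal N}(0,S(g')^2/a^2)$. Its second moments are bounded, so $\bE(|G'|-M)_+$ converges uniformly in $M$. The Jensen inequality gives the last condition in \eqref{adm}, since $S(g-g')$ is arbitrarily small. This proves the claim.

At any other point of $U$, (H5) and the same construction give a splitting with $G=0$ and $\bE\|v\|\le C|h|=C_0$.

\emph{Step 3: a density point.} Fix $c<1$, and take $K,\eta$ from Proposition \ref{pro:core}. Let $B_n$ be the set of $\btheta\in B$ whose splittings are $\eta$-admissible from the $n$th term of the sequence $(\eps,T)$ onwards. These sets increase to $B$. So some $B_n$ has positive outer measure, and hence contains a point $\btheta_*$ of outer density one.

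The segment $\btheta(s)=\btheta_*+s\eps h$, $|s|\le K$, shrinks to $\btheta_*$. It therefore eventually verifies the assumptions of Proposition \ref{pro:core}, and $\frac d{ds}\psi(\btheta(s))\ge\alpha\eps$ on it. By \eqref{reduction}, $\calR_\psi(U)\ge c\,\alpha\eps$. Letting $c\to1$ concludes the proof.
\end{proof}

\section{Filtered realized volatilities}\label{sec:filter}

When $T\eps^2\to0$, the information on a diffusion coefficient lies at frequencies which tend to infinity, and a fixed moment function no longer captures it. We now introduce the appropriate statistic.

\subsection{Definition and sensitivity}
On an interval $[0,L]$, set $\omega_j=\pi j/L$, $e_j(t)=\sqrt{2/L}\cos\omega_jt$ and $s_j(t)=\sqrt{2/L}\sin\omega_jt$, for $j\ge1$. For a large frequency $\lambda$, the \emph{filtered realized volatility} is
\begin{equation}\label{Q}
Q(y)=\sum_{j\ge1}p_j\,\omega_j^2\Big(\int_0^Le_j(t)y_t\,dt\Big)^2,\qquad p_j=\frac{c_\lambda}{\lambda^2+\omega_j^2},\qquad\sum_jp_j=1 .
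\end{equation}
It is a spectral estimator of the type used by Rei\ss\ \cite{Reiss} for independent noise, for which the optimal weights are instead proportional to $p_j^2$. Let $Q'$ be the same quadratic form with weights $p_j'=Lp_j^2\omega_j^2/\lambda$. Comparing sums with integrals gives, as $\lambda\to\infty$,
$$
c_\lambda\sim\frac{2\lambda}L,\qquad p_j\le\frac C\lambda,\qquad\sum_jp_j^2\sim\frac1{\lambda L},\qquad p_j'\le Cp_j,\qquad\sum_jp_j'\to1 .
$$
For the norm $\|\cdot\|_L$, the gradient of $Q$ at $y$ has norm $2\sqrt{\lambda Q'(y)}$, and
\begin{equation}\label{sens}
|Q(y+e)-Q(y)|\le2\sqrt{\lambda Q'(y)}\,\|e\|_L+C\lambda\|e\|_L^2 .
\end{equation}

Let $dX_t=b_tdt+dM_t$, where $M$ is a continuous martingale. Integration by parts gives $Q(X)=\sum_jp_j(M^j+b^j)^2$, with $M^j=\int s_jdM$ and $b^j=\int s_jb\,dt$. Hence, for every $J$,
\begin{equation}\label{drift}
|Q(X)-Q(M)|\le\sum_jp_j(b^j)^2+\frac C\lambda\sum_{j\le J}|M^jb^j|+2\Big(\sum_jp_j^2(M^j)^2\Big)^{1/2}\Big(\sum_{j>J}(b^j)^2\Big)^{1/2}.
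\end{equation}

Given a volatility level $\sigma_0$, we will always select
\begin{equation}\label{tuning}
\lambda=\frac{\sigma_0}{\eps\sqrt{2T}},\qquad\delta=2\eps\sqrt\lambda=\sigma_0\sqrt{\frac2{\lambda T}}=\frac{2^{3/4}\sqrt{\sigma_0\eps}}{T^{1/4}} .
\end{equation}

\subsection{Integrated volatility under arbitrary noise}
\begin{mytho}\label{th:IV}
Fix $T>0$, $\sigma_0>0$, and a compact subset ${\cal B}$ of $L^2[0,T]$ containing $0$. Consider all real It\^o processes $dX_t=b_tdt+\sigma_tdW_t$ with $|\sigma_t|\le\sigma_0$ and $b\in{\cal B}$ almost surely, and all their $\eps$-approximations $Y$. As $\eps\to0$,
$$
\inf_{\hat I}\ \sup_{X,Y}\ \Big\|\hat I(Y)-\int_0^T\sigma_t^2dt\Big\|_2\ \sim\ 2T\sigma_0\delta=2^{7/4}\sigma_0^{3/2}\,T^{3/4}\,\eps^{1/2}.
$$
\end{mytho}
\begin{proof}
\emph{Upper bound.} Take $L=T$, $M=\int\sigma dW$ and $k(t,u)=\sum_jp_js_j(t)s_j(u)$. By the It\^o formula,
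$$
Q(M)=\int_0^Tk(t,t)\sigma_t^2dt+2\int_0^T\!\!\int_0^tk(t,u)\,dM_u\,dM_t .
$$
The last term has second moment at most $2\sigma_0^4\sum_jp_j^2\sim\sigma_0^2\delta^2$. Next, $1-Tk(t,t)=\sum_jp_j\cos2\omega_jt$ has integral zero. It is bounded below by $-c_\lambda/(2\lambda^2)$, because the corresponding sum over all $j\in\mathbb Z$ is a periodized exponential kernel and is positive. Its $L^1$ norm is therefore $O(1/\lambda)$.

In \eqref{drift}, the first two terms are $O(1/\lambda)$ in $L^2$ for fixed $J$. The third is $O(\lambda^{-1/2})$ times a factor which tends to $0$ uniformly as $J\to\infty$, since ${\cal B}$ is compact. Thus, uniformly over $X$,
\begin{equation}\label{QX}
\Big\|Q(X)-\frac1T\int_0^T\sigma_t^2dt\Big\|_2\le\sigma_0\delta\,(1+o(1)).
\end{equation}

Fix $\beta>0$ and set $\Lambda=2(\sigma_0+\beta)\sqrt\lambda$. The function $Q^\flat(y)=\inf_z\{Q(z)+\Lambda\|y-z\|_T\}$ is $\Lambda$-Lipschitz. By convexity of $Q$, it equals $Q(y)$ when $Q'(y)\le(\sigma_0+\beta)^2$. For $y=X$, this condition fails with probability $O(\lambda^{-2})$. Indeed, $Q'(X)^{1/2}\le Q'(M)^{1/2}+O(\lambda^{-1/2})$. In the It\^o decomposition of $Q'(M)$, the first term is at most $\sigma_0^2\sum_jp_j'$, and the second is $O(\lambda^{-1/2})$ in $L^4$ by the Burkholder inequality.

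Let $\hat I$ be the projection of $TQ^\flat(Y)$ on $[0,T\sigma_0^2]$. By \eqref{QX}, its error is at most $T\big(\Lambda\eps+\sigma_0\delta+o(\delta)\big)=T\delta\,(2\sigma_0+\beta+o(1))$.

\emph{Lower bound.} Take $X=\sigma W$ with constant $\sigma=\sigma_0+(s-K)\delta$, $|s|\le K$. Write the Karhunen--Lo\`eve expansion $W=\sum_j\zeta_j\phi_j/\varpi_j$, where $\varpi_j=\pi(j-1/2)/T$, the $\phi_j$ are orthonormal, and the $\zeta_j$ are independent standard Gaussian variables. Set $k_j=\lambda^2/(\lambda^2+\varpi_j^2)$ and
$$
v=\delta\sum_j(1-k_j)\frac{\zeta_j\phi_j}{\varpi_j},\qquad G=\frac\delta\sigma\sum_jk_j(\zeta_j^2-1).
$$
We have $\partial_sX=\delta W$. Gaussian integration by parts in each $\zeta_j$ converts the velocity $\delta W-v$ into the weight $G$. So $G$ and the grid values of $v$ form a splitting.

Comparing sums with integrals gives $\bE\|v\|_T^2\sim\delta^2/(4\lambda)=\eps^2$ and $\bE[G^2]\sim\delta^2\lambda T/(2\sigma_0^2)=1$. The individual terms of these sums are negligible. Hence $\|v\|_T/\eps\to1$ in $L^2$ and $G$ is asymptotically standard Gaussian, uniformly in $s$. For a fine enough grid, all the splittings are eventually $\eta$-admissible. The argument of section \ref{sec:grid}, applied to $\psi=T\sigma^2$, gives the lower bound $2cT\sigma_0\delta(1-o(1))$ for every $c<1$.
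\end{proof}

\section{Exact minimax errors for the Heston parameters}\label{sec:heston}

\subsection{Statement of the results}
From now on, $X$ is the Heston volatility \eqref{sde}. Since $\Cov(V_0,V_t)=\theta\gamma^2e^{-\kappa|t|}/(2\kappa)$, we have $S(V_0)=\gamma\sqrt\theta/\kappa$.

\begin{mylem}\label{lem:heston}
(a) The Heston volatilities verify (H1)--(H5). They can all be driven by one two-sided Brownian motion, in such a way that $X_0$ is a locally Lipschitz function of $\btheta$ with values in $L^2$.

(b) For every moment function $f$,
\begin{equation}\label{ident}
(2\theta\partial_\theta+\gamma\partial_\gamma)\bE[f]=\bE[X_0Df],\qquad
\Big(\partial_\kappa-\frac\theta\kappa\partial_\theta\Big)\bE[f]=-\frac\kappa{\gamma^2}\langle V_0,f\rangle_S,\qquad S(f)\le\frac\gamma\kappa\|Df\|_2 .
\end{equation}

(c) Every parameter vector is typical.
\end{mylem}
The proof is postponed to Appendix \ref{app}.

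\begin{mytho}\label{th:heston}
Let $\eps\to0$. The following statements hold at every $\btheta=(\kappa,\theta,\gamma)$ verifying the Feller condition.
\begin{itemize}
\item[(i)] If $\liminf T\eps^2>0$, then $\calR_\psi$ is given by \eqref{formula} for every $\psi$, and is of exact order $\eps$.
\item[(ii)] If $T\to\infty$, then
$$
\calR_\theta\simeq2\sqrt\theta\,\eps+\frac{\gamma\sqrt\theta}{\kappa\sqrt T}.
$$
This error is attained by the empirical mean $T^{-1}\int_0^TY_t^2dt$, projected on the range of $\theta$.
\item[(iii)] If $T$ is fixed, or if $T\to\infty$ with $T\eps^2\to0$, then
$$
\calR_\gamma\simeq2^{5/4}\sqrt{\gamma\eps}\;T^{-1/4}.
$$
\item[(iv)] If $T\to\infty$ with $T\eps^2\to0$, then $\calR_\kappa\simeq\sqrt{2\kappa/T}$.
\end{itemize}
\end{mytho}
Statement (i) follows from Theorem \ref{th:general} and Lemma \ref{lem:heston}. We prove (iii) first, and then (ii) and (iv). Let $\sigma_0$ be the value of $\gamma/2$ at the center of $U$, and define $\lambda,\delta$ by \eqref{tuning}. In the setting of (iii), $\lambda\to\infty$ and $\delta\to0$, and the claim is $\calR_\sigma\simeq\delta$.

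\subsection{An optimal estimator of $\gamma$}
If $T$ is fixed, use one block of length $L=T$. Otherwise use $\lfloor T\rfloor$ consecutive blocks of length $L=1$. Let $\bar Q$ and $\bar Q'$ be the averages of $Q$ and $Q'$ over the blocks. On one block,
$$
Q(X)=\sigma^2\sum_jp_j\zeta_j^2+\rho,\qquad\zeta_j=\int s_j\,dW ,
$$
where $\rho$ is bounded by \eqref{drift}. The bias of $Q(X)$ is $B_\lambda(\btheta)=\bE_\btheta[\rho]$. We claim that, locally uniformly in $\btheta$,
\begin{equation}\label{rho}
\|\rho\|_2=o(\lambda^{-1/2})\qquad\text{and}\qquad\nabla B_\lambda=o(\lambda^{-1/2}).
\end{equation}

Fix $q$ with $2<q<\min(4,2\nu)$. On the probability space of Lemma \ref{lem:heston}(a), the path $b(X)$ is a continuous function of $\btheta$ with values in $L^q(\Omega;L^2[0,L])$, by uniform integrability. By compactness, $(\sum_{j>J}(b^j)^2)^{1/2}\to0$ in $L^q$ as $J\to\infty$, locally uniformly. Also $(\sum_jp_j^2\zeta_j^2)^{1/2}=O(\lambda^{-1/2})$ in every $L^r$. The H\"older inequality then handles the last two terms of \eqref{drift}.

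The first term of \eqref{drift} is at most $C\lambda^{-1}\int b(X_t)^2dt$, so it is $O(1/\lambda)$ in $L^{q/2}$. It is also at most $C(\int|b(X_t)|dt)^2$. This variable has moments of all orders, because \eqref{sde} expresses $\int dt/X_t$ in terms of $X_L-X_0$, $\int X_tdt$ and $W_L-W_0$. By interpolation, the first term is $O(\lambda^{-t})$ in $L^2$ for each $t<q/4$. Since $q/4>1/2$, the first claim in \eqref{rho} follows.

Under the rescaling $X\mapsto e^sX$, the bias is multiplied by $e^{2s}$. Its derivative in this direction is $2B_\lambda=o(\lambda^{-1/2})$. In the two directions which leave $\sigma$ fixed, the law of the block has a square integrable score $\ell$, given by the Girsanov formula and the stationary density. The derivative of $B_\lambda$ is then
$$
\Cov(Q(X),\ell)=\sigma^2\sum_jp_ja_j+o(\lambda^{-1/2}),\qquad a_j=\bE[(\zeta_j^2-1)\ell].
$$
The score is a continuous function of $\btheta$ with values in $L^2$. By the Bessel inequality and compactness, $\sum_{j>J}a_j^2\to0$ locally uniformly. Splitting the sum at $J$, as in \eqref{drift}, gives $\sum_jp_ja_j=o(\lambda^{-1/2})$. This proves \eqref{rho}.

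Let $\hat\sigma^2$ be the projection of $\bar Q(Y)-B_\lambda(\tilde\btheta)$ on the range of $\sigma^2$ over $\overline U$. Here $\tilde\btheta$ is given by \eqref{prelim} if $T\to\infty$, and is the center of $U$ if $T$ is fixed. In both cases $\|\tilde\btheta-\btheta\|_2\le CT^{-1/2}$. The Gaussian terms of distinct blocks are independent, and the variables $\rho$ are averaged using (H3). So \eqref{rho} gives
$$
\|\bar Q(X)-B_\lambda(\tilde\btheta)-\sigma^2\|_2\le\sigma^2\sqrt{2/(\lambda T)}+o(\delta).
$$
Since $p_j'\le Cp_j$, the same decomposition shows that $\bar Q'(X)$ has mean $\sigma^2+o(1)$ and variance $O(\delta^2)$.

Fix $\beta>0$. Outside an event of probability at most $C_\beta\delta^2$, we have $\bar Q'(X)\le(\sigma+\beta)^2$ and $\sqrt\lambda\|Y-X\|_T\le\beta$. Then \eqref{sens} and the Cauchy--Schwarz inequality over the blocks give
$$
|\bar Q(Y)-\bar Q(X)|\le(2\sigma+C\beta+o(1))\sqrt\lambda\,\|Y-X\|_T .
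$$
The exceptional event contributes at most $C\,C_\beta^{1/2}\delta\operatorname{diam}U$ to the $L^2$ error. Choosing $\beta$ and then $U$ small, the error of $\hat\sigma^2$ is at most $2\sigma_0\delta$, up to an arbitrarily small multiple of $\delta$. Taking square roots yields the upper bound in (iii).

\subsection{The lower bound for $\gamma$}
Keep the function $b$ fixed and let $\sigma=\sigma_0+s\delta$, $|s|\le K$. We build one splitting by a feedback coupling, a device familiar from ergodic theory (see e.g. \cite{HM}), and a second one by time reversal. Their average gives the exact constant. All estimates below are uniform in $s$.

For small $h$, let $X^h$ be the solution of
$$
dX_t^h=b(X_t^h)dt+(\sigma+h)dW_t-\lambda(X_t^h-X_t)dt,\qquad X_0^h=X_0 .
$$
It stays positive, by comparison and the Feller condition. The process $v^h=(X^h-X)/h$ solves $dv^h=-k_tv^hdt+dW$ with $k_t\ge\lambda$, because $b$ is decreasing. Hence $|v_t^h|\le2\sup_{u\le t}|W_u-W_0|$. As $h\to0$, it converges pathwise to the solution of
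$$
dv_t^+=(b'(X_t)-\lambda)v_t^+dt+dW_t,\qquad v_0^+=0 .
$$
Let $\pi_\sigma$ be the stationary density. Weight the probability by $(\pi_{\sigma+h}/\pi_\sigma)(X_0)$ and by the stochastic exponential of $\frac{h\lambda}{\sigma+h}\int v^hdW$. By the Girsanov theorem, $X^h$ becomes a stationary solution of \eqref{sde} with coefficient $\sigma+h$. The bound on $v^h$ justifies this change of measure and differentiation at $h=0$. With $\xi=(X_{t_i})$ we obtain
\begin{equation}\label{forward}
\partial_\sigma\bE[\varphi(\xi)]=\bE\Big[\sum_iv^+_{t_i}\,\partial_i\varphi(\xi)+G^+\varphi(\xi)\Big],\qquad G^+=\partial_\sigma\log\pi_\sigma(X_0)+\frac\lambda\sigma\int_0^Tv_t^+dW_t .
\end{equation}

Compare $v^+$ with $O_t=\int_0^te^{-\lambda(t-u)}dW_u$. Solving the linear equation for $v^+-O$ gives
$$
|v_t^+-O_t|\le\Big(\sup_{0\le u\le t}e^{-\lambda(t-u)/2}|O_u|\Big)\int_{-\infty}^t|b'(X_u)|\,e^{-\int_u^t|b'(X_r)|dr}\,e^{-\lambda(t-u)/2}du .
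$$
The first factor is $O(\lambda^{-1/2})$ in $L^4$, uniformly in $t$. The second is stationary, is at most $1$, and tends to $0$ in probability. Therefore
\begin{equation}\label{OU}
\sup_t\|v_t^+-O_t\|_2=o(\lambda^{-1/2}).
\end{equation}
It follows that $(2\lambda/T)\int_0^T(v_t^+)^2dt\to1$ in $L^1$. By \eqref{tuning} and the martingale central limit theorem, $\delta G^+$ converges in law to ${\cal N}(0,1)$, and its second moment tends to $1$.

The reversed process $X_{T-t}$ has the same law as $X$. Apply the construction to it and reverse time again. This gives a second pair $(v^-,G^-)$ verifying the identity in \eqref{forward}, with $G^-$ distributed as $G^+$. By \eqref{OU} and $b(X_0)\in L^2$, we have $\sigma v_t^+=\int_0^te^{-\lambda(t-u)}dX_u+o(\lambda^{-1/2})$ in $L^2$. By reversal, $\sigma v_t^-=-\int_t^Te^{-\lambda(u-t)}dX_u+o(\lambda^{-1/2})$. Thus, in $L^2$ and uniformly in $t$,
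$$
\frac{v_t^++v_t^-}2=\frac12\int_0^T\operatorname{sign}(t-u)\,e^{-\lambda|t-u|}dW_u+o(\lambda^{-1/2}).
$$
The Gaussian process on the right has variance at most $1/(4\lambda)$, and its covariances are bounded by $C\lambda^{-1}e^{-\lambda|t-t'|/2}$.

Consider the splitting $v=\delta(v^++v^-)/2$, $G=\delta(G^++G^-)/2$. Since $\delta^2=4\lambda\eps^2$ and $\lambda T\to\infty$, we have $\bE(\|v\|-1)_+\to0$ for the norm \eqref{gridnorm}. The conditions on $G$ in \eqref{adm} follow by convexity from those for $\delta G^\pm$. So every $s$ eventually has an $\eta$-admissible splitting, and \eqref{reduction} gives $\calR_\sigma(U)\ge c\,\delta$ for each $c<1$. This completes the proof of (iii).

\subsection{The drift parameters}
Set $\alpha=\kappa\theta$. When $Y=X$ and $\gamma$ is known, the Girsanov formula shows that the Fisher information for $(\alpha,\kappa)$ is
$$
\frac T{\gamma^2}\begin{pmatrix}1/\theta_*&-1\\-1&\theta\end{pmatrix}+O(1),\qquad\text{where }\ \theta_*=\frac1{\bE[1/V_0]}=\theta-\frac{\gamma^2}{2\kappa}.
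$$
As $T\to\infty$, the van Trees inequality gives the classical asymptotic lower bounds $\gamma\sqrt\theta/(\kappa\sqrt T)$ for $\theta$ and $\sqrt{2\kappa/T}$ for $\kappa$. This proves the lower bound in (iv), and the lower bound in (ii) along subsequences with $T\eps^2\to0$.

If $\nabla\bE[f]=\nabla\theta$, the identities \eqref{ident} give $\bE[X_0Df]=2\theta$ and $\langle V_0,f\rangle_S=S(V_0)^2$. By the Cauchy--Schwarz inequality, $\|Df\|_2\ge2\sqrt\theta$ and $S(f)\ge S(V_0)$. So (i) gives the lower bound in (ii) along subsequences with $\liminf T\eps^2>0$.

For the upper bound in (ii), let $\Pi$ be the projection on the range $[\theta_-,\theta_+]$ of $\theta$ over $\overline U$. The map $y\mapsto\Pi(\|y\|_T^2)$ is $2\sqrt{\theta_+}$-Lipschitz. Hence
$$
\big\|\Pi(\|Y\|_T^2)-\theta\big\|_2\le2\sqrt{\theta_+}\,\eps+\Big\|\frac1T\int_0^TV_tdt-\theta\Big\|_2\le2\sqrt{\theta_+}\,\eps+\frac{S(V_0)}{\sqrt T}.
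$$

For the upper bound in (iv), take $h\in C_c^\infty(0,\infty)$ and
$$
f=(\alpha-\kappa V_0)h(V_0)+\tfrac12\gamma^2V_0h'(V_0),
$$
with coefficients frozen at the center of $U$. This is the generator of $V$ applied to a primitive of $h$. Therefore, in the coordinates $(\alpha,\kappa,\gamma)$,
$$
S(f)^2=\gamma^2\bE[V_0h(V_0)^2],\qquad\partial_\alpha\bE[f]=-\bE[h(V_0)],\qquad\partial_\kappa\bE[f]=\bE[V_0h(V_0)].
$$
For $h(x)=2\kappa\gamma^{-2}(1-\theta_*/x)$, the right-hand sides equal $2\kappa$, $0$ and $1$. The last two are independent linear forms, continuous for the norm $\bE[V_0h(V_0)^2]^{1/2}$, and $C_c^\infty(0,\infty)$ is dense for this norm. We can thus choose $h\in C_c^\infty(0,\infty)$ so that $S(f)^2$ is arbitrarily close to $2\kappa$ and $\nabla\bE[f]=\nabla(\kappa+c_0\gamma)$ for some constant $c_0$.

Estimate $\kappa+c_0\gamma$ by Proposition \ref{pro:upper}, and subtract $c_0$ times the estimator of $\gamma$ from (iii). Since $\eps$ and $\delta$ are both $o(T^{-1/2})$, this proves (iv) and completes the proof of Theorem \ref{th:heston}. \qed

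\section{Conclusions}\label{sec:conc}

The observation time $T\sim\eps^{-2}$ selected in \cite{ART15,ART17} separates two regimes. Beyond it, errors of order $\eps$ are unavoidable, and the best moments based estimators are optimal among all estimators, including the constant. Below it, the Heston drift parameters are estimated as accurately as from true volatilities. The parameter $\gamma$ is then estimated at the faster speed $\eps^{1/2}T^{-1/4}$, by filtering the data at the time scale $1/\lambda=2\eps\sqrt{2T}/\gamma$.

These constants describe what can be guaranteed from the bound \eqref{approx} alone. Further knowledge of the error, such as an exact model for the returns, may allow better estimates. Theorems \ref{th:general} and \ref{th:heston} are local, in that the estimators are tuned to a small ball of parameters. We have not evaluated \eqref{formula} in closed form for $\kappa$ and $\gamma$, and for general processes we do not know whether the negligible set in Theorem \ref{th:general} can be removed.

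\appendix
\section{Properties of Heston volatilities and Lemma \ref{lem:heston}}\label{app}

\paragraph{Proof of (a).} The stationary law of $V$ is a Gamma law, and its transitions are Poisson mixtures of Gamma laws \cite{CIR}. The joint densities are positive and smooth in $\btheta$. Their scores are conditional expectations of the scores of the Poisson and Gamma variables, so they have locally bounded fourth moments. This gives (H1). Hypothesis (H2) follows from $(X_t-X_0)^2\le|V_t-V_0|$. The generator is self-adjoint with spectral gap $\kappa$, so (H3) holds with $\varrho(t)=e^{-\kappa t}$. The mean, the variance and one lagged covariance of $V$ are smooth coordinates for $\btheta$ \cite{ART17}, and truncating the corresponding polynomials gives (H4).

Since $b'\le-\kappa/2$, two solutions of \eqref{sde} with the same noise approach each other exponentially. The stationary solution is thus a function of a two-sided Brownian motion $W$, and this function commutes with time shifts. Let $\tilde X$ have the same $W$ and $\sigma$, and drift $\tilde b$. Then
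$$
|\tilde X_0-X_0|\le\int_{-\infty}^0e^{\tilde\kappa u/2}\,|\tilde b-b|(X_u)\,du ,
$$
which is $O(|\tilde\btheta-\btheta|)$ in $L^2$ because $\bE[1/V_0]<\infty$. The rescaling $X\mapsto e^sX$ changes the parameters into $(\kappa,e^{2s}\theta,e^s\gamma)$ and supplies the third direction. This proves the Lipschitz property, and hence (H5).

\paragraph{Proof of (b).} The first identity is the derivative of this rescaling. For the second, change $\kappa$ into $\kappa'$ with $\kappa\theta$ and $\gamma$ fixed. By the Girsanov formula, the ratio of the stationary laws on $[-L,L]$ is proportional to
$$
\exp\Big(-\frac{\kappa'-\kappa}{\gamma^2}(V_{-L}+V_L)-\frac{\kappa'^2-\kappa^2}{2\gamma^2}\int_{-L}^LV_t\,dt\Big).
$$
Differentiate at $\kappa'=\kappa$ and let $L\to\infty$, using (H3). This argument, like (H1) and (H3), is valid for all $\nu>0$.

For the inequality, let $F=\int_0^Lf\circ\tau_t\,dt$. Its gradient with respect to the path, in $L^2(\bR)$, has mean square norm $L\|Df\|_2^2+O(1)$. A Cameron--Martin shift $k$ of $W$ changes $X_t$ by at most $\sigma\int_{-\infty}^te^{-\kappa(t-u)/2}|\dot k_u|du$, whose $L^2(\bR)$ norm is at most $(\gamma/\kappa)\|\dot k\|_{L^2}$. The Poincar\'e inequality on Wiener space gives $\Var F\le(\gamma/\kappa)^2(L\|Df\|_2^2+O(1))$. Divide by $L$ and let $L\to\infty$.

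\paragraph{Proof of (c).} Use the coordinates $(\log\gamma,\log\kappa,\nu)$, and fix $a\ge0$. Since the set $\{\nu>\nu_0\}$ is open, it is enough to show that
\begin{equation}\label{onesided}
|\cdot|_{\btheta_0,a}\le(1+o(1))\,|\cdot|_{\btheta,a}\qquad\text{as }\btheta\to\btheta_0\text{ with }\nu>\nu_0 .
\end{equation}
Small rescalings of space and time translate the first two coordinates, and multiply $\|Df\|_2$ and $S(f)$ by factors close to $1$. So we may assume that $\btheta$ differs from $\btheta_0$ only through $\nu=\nu_0+\beta$.

Let $X\sim P_{\btheta_0}$, and let $\tilde V$ be an independent stationary square root diffusion with the same $\kappa,\gamma$ and with $\nu$ replaced by $\beta$. Then $\bE[\tilde V_0]=O(\beta)$ and $S(\tilde V_0)=O(\sqrt\beta)$. Sums of independent square root diffusions with the same $\kappa,\gamma$ are again of this type, and their parameters $\nu$ add \cite{SW}. Hence $X'=(X^2+\tilde V)^{1/2}$ has law $P_\btheta$.

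Given a moment function $f$, define the moment function $\bar f(x)=\bE[f((x^2+\tilde V)^{1/2})]$. By stationarity of $\tilde V$,
$$
\bar f\circ\tau_t=\bE\big[(f\circ\tau_t)(X')\,\big|\,X\big],\qquad D\bar f=\bE\big[(X_0/X_0')\,Df(X')\,\big|\,X\big].
$$
So $S(\bar f)$ and $\|D\bar f\|_2$ at $\btheta_0$ are at most $S(f)$ and $\|Df\|_2$ at $\btheta$.

The difference $\nabla\bE_\btheta[f]-\nabla\bE_{\btheta_0}[\bar f]$ comes only from the dependence of the law of $\tilde V$ on $\gamma$ and $\kappa$. By the first two arguments in (b), applied to $\tilde V$, its components are
$$
\bE\big[(\tilde V_0/X_0')\,Df(X')\big],\qquad-\frac{\kappa^2}{\gamma^2}\big\langle\tilde V_0,f(X')\big\rangle_S,\qquad0 .
$$
We have $\tilde V_0/X_0'\le\tilde V_0^{1/2}$ and $S(f)\le(\gamma/\kappa)\|Df\|_2$, so these components are at most $C\sqrt\beta\,\|Df\|_2$ in absolute value. The triangle inequality gives
$$
\big|\nabla\bE_\btheta[f]\big|_{\btheta_0,a}\le(1+C\sqrt\beta)\big(\|Df\|_2+aS(f)\big),
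$$
with the right-hand side computed at $\btheta$. Taking the infimum over all $f$ with a given gradient proves \eqref{onesided}. \qed

\begin{thebibliography}{99}
\bibitem{AGPSZ} A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart, A. Zanoni. Drift estimation of multiscale diffusions based on filtered data. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{ART15} R. Azencott, P. Ren, I. Timofeyev. Parametric estimation from approximate data: non-Gaussian diffusions. \emph{J. Stat. Phys.} 161, 2015. arXiv:1501.05370.
\bibitem{ART17} R. Azencott, P. Ren, I. Timofeyev. Realized volatility and parametric estimation of Heston SDEs. arXiv:1706.04566.
\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob{\l}\'oj, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. arXiv:2006.12022.
\bibitem{BKP} J. I. Borodavka, S. Krumscheid, G. A. Pavliotis. A minimum distance estimator approach for misspecified ergodic processes. arXiv:2506.12432.
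\bibitem{CD} P. Chao, E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\bibitem{CIR} J. C. Cox, J. E. Ingersoll, S. A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53, 1985.
\bibitem{GJS} N. Garc\'ia Trillos, A. Q. Jaffe, B. Sen. Wasserstein--Cram\'er--Rao theory of unbiased estimation. arXiv:2511.07414.
\bibitem{GZ} G. Garegnani, A. Zanoni. Robust estimation of effective diffusions from multiscale data. arXiv:2109.03132.
\bibitem{GL} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{HM} M. Hairer, J. C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
\bibitem{Heston} S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Rev. Financ. Stud.} 6, 1993.
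\bibitem{IL} I. A. Ibragimov, Yu. V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.
\bibitem{JYGS} A. Q. Jaffe, C. Yang, N. Garc\'ia Trillos, B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry. arXiv:2610.35858.
\bibitem{LZ} W. Li, J. Zhao. Wasserstein information matrix. \emph{Inf. Geom.} 6, 2023.
\bibitem{LMS} M. Liero, A. Mielke, G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.} 211, 2018.
\bibitem{PS} G. A. Pavliotis, A. M. Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.} 127, 2007.
\bibitem{Reiss} M. Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 2011.
\bibitem{Rieder} H. Rieder. \emph{Robust Asymptotic Statistics}. Springer, 1994.
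\bibitem{SW} T. Shiga, S. Watanabe. Bessel diffusions as a one-parameter family of diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete} 27, 1973.
\end{thebibliography}

\end{document}
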